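\documentclass[11pt,envcountsame,envcountsect,runningheads]{llncs}
\usepackage[a4paper,margin=2.52cm]{geometry}
\usepackage{amsmath,amssymb,stmaryrd,xspace}

\newcommand{\E}{\exists}
\newcommand{\V}{\forall}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\Size}{\mathsf{N}}
\newcommand{\Bnd}{\mathsf{B}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\inn}{\mathit{in}}
\newcommand{\out}{\mathit{out}}
\newcommand{\rank}{\mathit{rank}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\ALC}{$\mathcal{ALC}$\xspace}
\newcommand{\ALCIQ}{$\mathcal{ALCIQ}$\xspace}
\newcommand{\SHIQ}{$\mathcal{SHIQ}$\xspace}
\newcommand{\EXPTIME}{\textsc{ExpTime}\xspace}
\newcommand{\PSPACE}{\textsc{PSpace}\xspace}

\title{The Cost of Converse Axioms in the Description Logic ALCIQ: Polynomial for Unary Numbers, Exponential for Binary Numbers}
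\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Cost of Converse Axioms in ALCIQ}
\institute{}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
A standard way to reason with an inverse role is to treat it as an independent role and add instances of the converse axiom $C \to \V R.\E R^-.C$. We study the cost of this method for concept satisfiability w.r.t.\ a TBox in \ALCIQ. When numbers are coded in unary, a set of instances computable in polynomial time suffices. When they are coded in binary, some inputs of size $\Size$ need instances of total size $2^{\Omega(\Size^{1/3})}$. Hence, with binary numbers, Hilbert-style calculi that handle inverse roles only through this axiom need exponentially large refutations, even with unrestricted cuts, the universal role, substitution and integer linear feasibility checking. This holds in a measure that ignores the Boolean structure of concepts. With unary numbers, our calculus (without substitution) is polynomially bounded in that measure if and only if \PSPACE = \EXPTIME. The results for unary numbers extend to \SHIQ when counted roles have no proper subroles.
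\end{abstract}

\section{Introduction}

Inverse roles and number restrictions are two of the main features of the description logics (DLs) \ALCIQ and \SHIQ. Tobies~\cite{Tobies} showed that satisfiability in these logics is \EXPTIME-complete under both unary and binary coding of numbers. In this paper we show that the coding nevertheless makes an exponential difference to a basic way of reasoning in them.

De Giacomo~\cite{DeGiacomo} eliminated converse from propositional dynamic logic by regarding $r^-$ as a new role and adding polynomially many instances of the \emph{converse axiom} $C \to \V R.\E R^-.C$; see also~\cite{CDR}. The same axiom governs inverse roles in Hilbert-style calculi. Tableaux enforce it by analytic cuts~\cite{GoreNguyen} or by compatibility checks between a node and its predecessor~\cite{GoreWidmann}. For number restrictions other devices have been used, such as reification~\cite{DL96}, which changes the roles of the knowledge base.

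Nguyen~\cite{Nguyen} combined global state caching with integer linear feasibility checking in a tableau procedure for \SHIQ, and proved an \EXPTIME bound for unary numbers. Under either coding his labels are drawn from a set of polynomially many formulas. Some of these formulas are not concepts: they are residual restrictions, which count the neighbours of a node other than its predecessor. It is natural to ask whether such a device is needed. Could well-chosen cuts and converse axioms do its work, with an integer solver doing all the counting? We give three answers.
\begin{itemize}
\item For unary numbers, a polynomial set of converse axioms suffices in \ALCIQ (Theorem~\ref{thm:upper}). In general, its size is polynomial in the size of the input and the \emph{value} of its largest number.
\item For binary numbers, exponential size is necessary, whatever concepts are used in the instances (Theorem~\ref{thm:lower}). This gives an unconditional exponential lower bound for Hilbert-style refutations with cuts, substitution, the universal role and integer linear feasibility checking. It even holds if all inverse-free reasoning is done by an oracle (Theorem~\ref{thm:refutations}).
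\item That bound does not charge for the Boolean structure of concepts. For unary numbers, refutations that are polynomial in the same measure always exist in our basic calculus iff \PSPACE = \EXPTIME (Theorem~\ref{thm:pspace}).
\end{itemize}
The first and third results hold also for \SHIQ, with the usual axioms for role inclusion and transitivity, provided that counted roles have no proper subroles. Throughout, we consider satisfiability of a concept w.r.t.\ a TBox and an RBox, and not general ABoxes.

The closest lower bounds are those of Hrube\v{s}~\cite{Hrubes}, who bounded the number of modal axioms in Hilbert-style proofs for K and related logics; see the survey~\cite{Tabatabai}. They rest on monotone circuit complexity, a method recently extended to circuits of linear programs~\cite{Sheshadri}. Je\v{r}\'abek~\cite{Jerabek} showed that formulas of Hrube\v{s}'s kind have short proofs with substitution, and related substitution to symmetric and additional modalities. We know of no earlier superpolynomial lower bound for a calculus with the features allowed in Theorem~\ref{thm:refutations}. Our proof does not use circuit lower bounds. It hides the invariant needed for a refutation in a linear combination of large counts, where comparisons with constants cannot detect it.

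Section~\ref{sec:prel} fixes notation and introduces a game on integer vectors. Section~\ref{sec:calc} presents the framework, examples, the calculus and the theorems. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conc} some final remarks.

\section{Preliminaries}
\label{sec:prel}

\subsection{Notation and Semantics}

A \emph{role} is a role name $r$ or its inverse $r^-$, and $(r^-)^- = r$. An \emph{RBox} $\mR$ is a finite set of axioms $R \sqsubseteq S$ and $R \circ R \sqsubseteq R$. The \emph{subrole} relation $\sqsubseteq_\mR$ is the least preorder that contains the inclusions of $\mR$ and is preserved by inverting both sides. A role is \emph{transitive} if it or its inverse is declared so, and \emph{simple} if it has no transitive subrole. \emph{Concepts} are given by
\[
C, D ::= \top \mid A \mid \lnot C \mid C \sqcap D \mid\ \geq\! m\,R.C,
\]
where $A$ is a concept name, $m \geq 1$, and $R$ is simple if $m \geq 2$. We write $\E R.C$ for $\geq\!1\,R.C$. The symbols $\bot$, $\sqcup$, $\to$, $\leftrightarrow$, $\V$ and $\leq$ are the usual abbreviations. We call $\geq\! m\,R.C$ a \emph{restriction} with \emph{filler} $C$. Concept names and restrictions are \emph{atoms}.

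Interpretations are standard: $r^-$ denotes the converse of $r$, and $\geq\! m\,R.C$ holds at the elements with at least $m$ $R$-successors in $C$. A concept is \emph{valid} in an interpretation if it holds at every element. A \emph{TBox} is a finite set of concepts, which its models must make valid.

A \emph{problem} is a triple $\mP = \langle \mR, \mT, C_0 \rangle$ of an RBox, a TBox and a concept. It is \emph{satisfiable} if $C_0$ is nonempty in some model of $\mR$ and $\mT$. It is an \ALCIQ problem if $\mR = \emptyset$. It is \emph{flat} if no role $R$ occurring in a restriction $\geq\! m\,R.C$ with $m \geq 2$ has a subrole other than itself. Thus all \ALCIQ problems are flat. We write $\Size$ for the length of $\mP$ in bits and $\Bnd \geq 1$ for its largest number. Under unary coding, $\Bnd \leq \Size + 1$.

Concepts used in reasoning about $\mP$ may contain new names and restrictions $\E U.C$, where $U$ is the \emph{universal role}, which relates all pairs of elements. Problems do not contain $U$. Concepts used in reasoning are stored with repeated subconcepts shared.

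\subsection{A Game on Integer Vectors}

We will use two classical results.

\begin{proposition}[Vapnik and Chervonenkis~\cite{VC}]\label{prop:VC}
For $0 < \gamma < 1/2$ there is a sequence of $O(s\gamma^{-2}\log(s/\gamma))$ points in $[-1,1]^s$ such that the fraction of them in any halfspace differs by at most $\gamma$ from the probability of that halfspace under the uniform distribution on $[-1,1]^s$.
\end{proposition}

\begin{proposition}[Frankl and R\"odl~\cite{FR}]\label{prop:FR}
There is $0 < \delta \leq 1$ such that, for all large $n$ divisible by $4$, every subset of $\{\pm1\}^n$ without two orthogonal vectors has at most $2^{(1-\delta)n}$ elements.
\end{proposition}

Consider the following game with parameters $n, s, K, D, M$. In each of at most $s$ rounds, the questioner presents a vector $F \in \{0,1,2\}^D$ and an integer $m$. For each $t \in \{1,\ldots,K\}$ the responder then announces a \emph{response}, which consists of one truth value for each $e \in \{0,1,2\}$. A response is \emph{firm} if its three values are equal. The responder wins if both of the following hold.
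\begin{description}
\item[(G1)] At the end there are vectors $\lambda_1,\ldots,\lambda_K$, each consisting of $D$ positive integers with sum $M-1$, such that in every round the value announced for $t$ and $e$ is the truth value of $\lambda_t \cdot F + e \geq m$.
\item[(G2)] In every round in which the entries of $F$ are not all equal, all but at most $3s2^{-n}K$ responses are firm.
\end{description}
The questions may depend on all earlier responses, and $s$ may be far larger than $\log M$. So the questioner can pin down individual counts exactly. The next lemma says that this can be confined to few indices $t$. Its proof is a deterministic version of the conditioning technique for Gaussian matrices~\cite{Bolthausen}.

\begin{lemma}\label{lem:game}
For all large $n$ and $1 \leq s \leq 2^n$ there is $K \leq 2^{4n}$ such that the responder has a winning strategy whenever $D \leq 2^{11n}$ and $M \geq 10 \cdot 2^{25n}$.
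\end{lemma}

\begin{proof}
Let $\gamma = 2^{-n}$ and let $g_1,\ldots,g_K$ be the points of Proposition~\ref{prop:VC}. For $\alpha \neq 0$, the slab $\{g : |\alpha \cdot g - \beta| \leq \gamma\|\alpha\|_\infty\}$ has probability at most $\gamma$, as is seen by varying a coordinate where $|\alpha_i|$ is largest. Hence it contains at most $3\gamma K$ of the points.

The responder maintains orthonormal vectors $b_1,\ldots,b_d$, orthogonal to the all-ones vector $\mathbf 1$, which together with $\mathbf 1$ span all the questions so far. Each round adds at most one vector. Let $\theta = 2s(2D+2)/\gamma$ and
\[
\mu_t = \frac{M-1}{D}\,\mathbf 1 + \theta \sum_{i \leq d} g_{t,i}\, b_i .
\]
Adding a vector $b_i$ does not change $\mu_t \cdot F$ for any earlier question $F$. The entries of $\mu_t$ have sum $M-1$. They are at least $(M-1)/D - \theta s \geq 1$, since $M \geq 10D^2s^2/\gamma$. By a \emph{rounding} of $\mu_t$ we mean a vector with the same sum obtained by rounding each entry up or down. A rounding exists, is positive, and changes the product with any $F$ by at most $2D$.

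Call $t$ \emph{close} in a round if $F$ is not constant and $|\mu_t \cdot F - m| \leq 2D+2$. When $t$ is close for the first time, the responder fixes $\lambda_t$ to be a rounding of $\mu_t$, and from that round on answers according to $\lambda_t$. Until then the responder answers according to $\mu_t$. Those answers agree with every later rounding, and they are firm if $F$ is not constant. Rounding the remaining vectors at the end gives (G1).

Suppose that $F$ is not constant. Let $\alpha_i = b_i \cdot F$ for $i \leq d$ and $\alpha_i = 0$ for $d < i \leq s$. Then $\|\alpha\|_2$ is the distance of $F$ from the constant vectors, which is at least $1/\sqrt2$. Thus $\|\alpha\|_\infty \geq 1/(2s)$. As $\mu_t \cdot F - \theta\,\alpha \cdot g_t$ does not depend on $t$, the points $g_t$ with $t$ close lie in one of the above slabs. So at most $3\gamma K$ vectors are fixed in each round, and (G2) follows.
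\qed
\end{proof}

\section{Refutations Based on Converse Axioms}
\label{sec:calc}

\subsection{The Framework}

A \emph{split interpretation} assigns unrelated binary relations to the roles, so that $r^-$ need not be the converse of $r$. No RBox is imposed, but $U$ remains universal. The \emph{role axioms} of a problem $\mP = \langle \mR, \mT, C_0 \rangle$ are the concepts
\begin{align}
& C \to \V R.\E R^-.C && \text{(converse axioms)}, \label{ax:conv}\\
& \E R.C \to \E S.C && \text{for } R \sqsubseteq_\mR S, \label{ax:sub}\\
& \E R.\E R.C \to \E R.C && \text{for transitive } R, \label{ax:trans}
\end{align}
where $C$ is any concept. They are valid in all ordinary models of $\mR$. If $\mR = \emptyset$, only the converse axioms are nontrivial.

A set $\mX$ of role axioms is \emph{sufficient} for $\mP$ if the following holds: $\mP$ is satisfiable iff $C_0$ is nonempty in some split model of $\mT \cup \mX$. A sufficient set thus reduces $\mP$ to reasoning without inverse roles and without an RBox.

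\subsection{Illustrative Examples}

\begin{example}
The concept
\[
A \sqcap B \sqcap \E r.\big(\leq\!2\,r^-.\top \,\sqcap\, \E r^-.(A \sqcap \lnot B) \,\sqcap\, \E r^-.(\lnot A \sqcap B)\big)
\]
is unsatisfiable. The converse axioms for $A$ and for $B$ do not reveal this, since two different $r^-$-successors can witness them. The axiom for $A \sqcap B$ does reveal it. In general, counting depends on combinations of properties of the predecessor, and there are exponentially many combinations.
\qed
\end{example}

\begin{example}\label{ex:flat}
Let $\mR = \{s \sqsubseteq r\}$, $\mT = \emptyset$ and
\[
C_0 = \ \leq\!1\,s.\top \ \sqcap \geq\!2\,r.(\leq\!1\,r^-.\top \sqcap \E s^-.\top).
\]
This problem is unsatisfiable, because both of the required $r$-successors must be $s$-successors. Consider the split interpretation with empty concept names and
\[
r = \{(x,y_1),(x,y_2)\}, \qquad s = \{(x,y_1)\}, \qquad r^- = s^- = \{(y_1,x),(y_2,x)\}.
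\]
The elements $y_1$ and $y_2$ satisfy the same concepts, so all role axioms are valid. Also, $C_0$ holds at $x$. Hence a problem that is not flat may have no sufficient set at all.
\qed
\end{example}

\begin{example}\label{ex:hard}
We define the hard problems $\mP_n$, for $n$ divisible by $4$. Let
\[
L = 2^n - 1, \qquad M = \binom{n}{n/2} 2^{25n}, \qquad M' = 2\binom{n-2}{n/2} 2^{25n} = \frac{n-2}{2(n-1)}\,M .
\]
We use $3n$ concept names to give each element $y$ a \emph{level} $\ell \in \{0,\ldots,L\}$ and two vectors $\inn(y), \out(y) \in \{\pm1\}^n$. Let $R_\ell = r$ for even $\ell$ and $R_\ell = r^-$ for odd $\ell$. An $R_\ell$-successor of $y$ is a \emph{lower neighbour} if its level is congruent to $\ell - 1$ modulo $4$, and an \emph{upper neighbour} if its level is congruent to $\ell + 1$ modulo $4$. Let $\odot$ be the coordinatewise product. The \emph{profile} of a lower neighbour $u$ is $\out(u) \odot \inn(y)$, and that of an upper neighbour $v$ is $\inn(v) \odot \out(y)$. The TBox says the following about $y$.
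\begin{description}
\item[(T1)] If $\ell < L$, then all upper neighbours have level $\ell + 1$.
\item[(T2)] If $0 < \ell < L$, then there are exactly $M$ lower and exactly $M$ upper neighbours. For all $i < j$, the number of lower neighbours whose profile $p$ has $p_i = p_j$, plus the number of upper neighbours whose profile has $p_i \neq p_j$, is $M$.
\item[(T3)] If $\ell = L$, then there are exactly $M$ lower neighbours. For all $i < j$, exactly $M'$ of them have a profile with $p_i = p_j$.
\end{description}
Condition (T1) is expressed by the usual axioms for a binary counter. In (T2) and (T3) we distinguish cases according to $\ell \bmod 4$ and the coordinates $i, j$ of the two vectors of $y$. Each count then has a filler that is a Boolean combination of a constant number of names. So the TBox has size $O(n^3)$ with binary numbers.

The RBox is empty. The concept $C_0$ describes an element of level $0$ with $\out = \mathbf 1$ that has an $r$-successor of level $1$ with $\inn = \mathbf 1$.

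The problem is unsatisfiable. Suppose that it has a model, and call a profile \emph{balanced} if its coordinates sum to $0$. If $c_{ij}$ out of $M$ profiles have $p_i = p_j$, then
\begin{equation}\label{eq:squares}
\sum_p \Big(\sum_i p_i\Big)^2 = nM + 2\sum_{i<j} (2c_{ij} - M).
\end{equation}
(This use of a square is familiar from the correlation polytope~\cite{Fiorini}.) By $C_0$, some element of level $1$ has an unbalanced lower neighbour. Let $y$ be an element of level $0 < \ell < L$ with this property. By (T2), its lower and upper neighbours have the same numbers $c_{ij}$. By~\eqref{eq:squares}, it has an unbalanced upper neighbour $v$. Then $v$ has level $\ell+1$, and $y$ is an unbalanced lower neighbour of $v$. By induction we reach level $L$. But there $c_{ij} = M'$ makes the sum~\eqref{eq:squares} zero, a contradiction.
\qed
\end{example}

\subsection{The Rules}

A \emph{derivation} for $\mP$ in the calculus $\mH$ is a sequence of concepts, called \emph{lines}, produced by the following rules. It is a \emph{refutation} if it ends with $\lnot C_0$.
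\begin{description}
\item[(TB)] Infer any concept of $\mT$.
\item[(AX)] Infer any role axiom, or any of
\[
C \to \E U.C, \qquad \E R.C \to \E U.C, \qquad \E U.\E U.C \to \E U.C, \qquad C \to \V U.\E U.C.
\]
\item[(PR)] Infer any propositional consequence of earlier lines, with atoms read as variables. This includes cuts on arbitrary concepts.
\item[(K)] For $0 \leq k \leq 2$ and any role $R$, including $U$: from $C \to D_1 \sqcup \ldots \sqcup D_k$ infer $\E R.C \to \E R.D_1 \sqcup \ldots \sqcup \E R.D_k$.
\item[(ILF)] Let $R \neq U$. From lines $(C_i \leftrightarrow D_i \sqcup E_i) \sqcap \lnot(D_i \sqcap E_i)$, for $i \leq k$, infer any Boolean combination $\Phi$ of restrictions on $R$ with the following property. Every solution in natural numbers of the equations $x_{C_i} = x_{D_i} + x_{E_i}$ makes $\Phi$ true, where $\geq\! m\,R.C$ is read as $x_C \geq m$.
\end{description}
Rule (ILF) is integer linear feasibility checking in the style of~\cite{OK,Nguyen}, with variables for freely chosen concepts.

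The rules (PR), (K) and (ILF) preserve validity in every split interpretation. To see this for (ILF), fix an element and choose $m$ witnesses for each restriction $\geq\! m\,R.C$ of $\Phi$ that holds there. Let $x_C$ count the chosen successors that lie in $C$. This solves the equations and gives the restrictions their actual truth values. In particular, $\mH$ is sound.

A line is \emph{pure} if it does not depend on (TB). The calculus $\mH^+$ extends $\mH$ with two rules.
\begin{description}
\item[(SUB)] From a pure line infer the result of substituting concepts for concept names in it.
\item[(OR)] From earlier lines infer any concept that is valid in every split interpretation in which they are valid.
\end{description}
Rule (OR) is an oracle for all inverse-free reasoning.

The \emph{weight} of a derivation is its number of lines plus the sum of the bit lengths of $m$ over the distinct restrictions $\geq\! m\,R.C$ that occur in it at any depth. Boolean connectives are not counted. Thus a lower bound on weight is a lower bound on size, even with shared subconcepts, but a derivation of small weight may be large.

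\subsection{Main Results}

\begin{theorem}\label{thm:upper}
For every flat problem, a sufficient set of role axioms without $U$ can be computed in time polynomial in $\Size$ and $\Bnd$. Under unary coding this is polynomial time.
\end{theorem}

The dependence on $\Bnd$ is unavoidable, up to the degree of the polynomial. Recall that $\mP_n$ is an unsatisfiable \ALCIQ problem with one role name, $\Size = O(n^3)$ and $\Bnd = 2^{\Theta(n)}$.

\begin{theorem}\label{thm:lower}
There is $\varepsilon > 0$ such that, for all large $n$ divisible by $4$, more than $2^{\varepsilon n}$ distinct restrictions occur in every set of converse axioms that is sufficient for $\mP_n$. The axioms may use $U$, new names and arbitrary numbers.
\end{theorem}

\begin{theorem}\label{thm:refutations}
Every refutation of $\mP_n$ in $\mH^+$, and hence in $\mH$, has weight $2^{\Omega(n)}$.
\end{theorem}

\begin{theorem}\label{thm:pspace}
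Every unsatisfiable flat problem has a refutation in $\mH$. Moreover, the following are equivalent:
\begin{enumerate}
\item under unary coding, all unsatisfiable flat problems have refutations in $\mH$ of weight $\Size^{O(1)}$;
\item all unsatisfiable \ALC problems have refutations in $\mH$ of weight $\Size^{O(1)}$;
\item \textup{\PSPACE = \EXPTIME}.
\end{enumerate}
\end{theorem}

\section{Proofs}
\label{sec:proofs}

\subsection{The Upper Bound}

We prove Theorem~\ref{thm:upper}. Let $\cl$ consist of the subconcepts of $\mT$ and $C_0$, together with $\E T.C$ for each subconcept $\E S.C$ and each transitive $T \sqsubseteq_\mR S$. Let $k = |\cl|$. The \emph{type} of an element is the list of truth values of the concepts of $\cl$ at it, read as a number below $2^k$.

For each $p$ among the first $k\Bnd$ primes and each $c < p$, let $H_{p,c}$ be a Boolean combination of $\cl$ which says that the type is congruent to $c$ modulo $p$. With sharing it needs $O(kp)$ connectives. These concepts form a superimposed code in the sense of~\cite{KS}:
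\begin{quote}
$(*)$ Given a type $\tau$ and fewer than $\Bnd$ other types $\tau_i$, some $H_{p,c}$ is true of $\tau$ and false of every $\tau_i$.
\end{quote}
Indeed, $\prod_i |\tau - \tau_i|$ is a positive integer below $2^{k\Bnd}$, so one of the primes does not divide it.

Let $\mX$ contain the axioms \eqref{ax:conv}--\eqref{ax:trans} for all $C \in \cl$, and the converse axioms for all concepts $C \sqcap H_{p,c}$ with $C \in \cl$. Here the roles range over the role names of $\mP$ and their inverses. The set $\mX$ is computable within the stated time, and it is valid in every model of $\mP$.

Conversely, let $\mJ$ be a split model of $\mT \cup \mX$ in which $C_0$ is nonempty. We build a tree in which each node $v$ has an \emph{origin} $o(v)$ in $\mJ$. The origin of the root satisfies $C_0$. An edge with label $R$ from $u$ to $v$ also counts as an edge with label $R^-$ from $v$ to $u$. For each role $R$ and each $R$-successor $y$ of $o(v)$, the node $v$ gets a child with origin $y$ along an edge with label $R$, with one exception. Suppose that the edge from $v$ to its parent $u$ has label $R$, and that $o(v)$ has an $R$-successor of the same type as $o(u)$. Then we omit the child for one such successor, and say that $u$ \emph{replaces} it.

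If an edge from $u$ to $v$ has label $R$ and $C \in \cl$ holds at $o(v)$, then
\begin{equation}\label{eq:edge}
\E R.C \text{ holds at } o(u).
\end{equation}
This is immediate when $v$ is a child of $u$, and follows from~\eqref{ax:conv} when $v$ is the parent.

Define an interpretation $\mI$ on the tree. A concept name holds at $v$ iff it holds at $o(v)$. Put $(u,v)$ in $S^\mI$ if there is an edge from $u$ to $v$ whose label is a subrole of $S$, or a nonempty walk from $u$ to $v$ whose labels are subroles of one transitive $T \sqsubseteq_\mR S$. This is an ordinary model of $\mR$. We show by induction that a subconcept of $\mT$ or $C_0$ holds at $v$ in $\mI$ iff it holds at $o(v)$ in $\mJ$. Only a restriction $\geq\! m\,S.C$ needs an argument.
\begin{itemize}
\item Suppose that it holds at $o(v)$. Each witness is the origin of a child of $v$ or is replaced by the parent. So it holds at $v$.
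\item Suppose that $m = 1$ and that it holds at $v$. If the witness is reached by an edge, then~\eqref{eq:edge} and~\eqref{ax:sub} give $\E S.C$ at $o(v)$. If it is reached by a walk for $T$, then going backwards with~\eqref{eq:edge}, \eqref{ax:sub} and~\eqref{ax:trans} gives $\E T.C$ at $o(v)$, and hence $\E S.C$.
\item Suppose that $m \geq 2$ and that it fails at $o(v)$. By flatness, $S^\mI$ consists of the edges with label $S$. It suffices to show that if the parent $u$ is an $S$-successor of $v$ in $C$, then it replaces a child. Otherwise, the fewer than $\Bnd$ $S$-successors of $o(v)$ in $C$ all differ in type from $o(u)$. By $(*)$, some $C \sqcap H_{p,c}$ holds at $o(u)$ and at no $S$-successor of $o(v)$. As $o(v)$ is an $S^-$-successor of $o(u)$, this contradicts a converse axiom in $\mX$.
\end{itemize}
Thus $\mI$ is a model of $\mR$ and $\mT$, and $C_0$ holds at its root.
\qed

\subsection{The Lower Bounds}

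We first prove Theorem~\ref{thm:lower} with $\varepsilon = \delta/4$. Let $\mX$ be a set of converse axioms in which only the restrictions $Q_1,\ldots,Q_s$ occur, where $1 \leq s \leq 2^{\varepsilon n}$. List them so that subconcepts come first. We construct a split model of $\mX$ and the TBox of $\mP_n$ in which $C_0$ is nonempty. The idea is to follow the path of unbalanced neighbours from Example~\ref{ex:hard} for $3s$ steps and then cut it without affecting any $Q_j$.

\subsubsection*{The Graph.}
We describe the model as a graph whose edges have multiplicities $w_R(x,y) \in \mathbb N$, and count successors with multiplicity. Such a graph gives a split interpretation on the pairs $(x,i)$ with $i \in \mathbb N$: let $(y,j)$ be an $R$-successor of $(x,i)$ iff $j < w_R(x,y)$. Then $(x,i)$ satisfies the same concepts as $x$. Names that do not occur in $\mP_n$ are interpreted as empty.

Take $K$ from Lemma~\ref{lem:game}. The vertices are the tuples $(\ell,a,b,t)$ with $0 \leq \ell \leq L$, $a,b \in \{\pm1\}^n$ and $1 \leq t \leq K$. Such a vertex has level $\ell$, $\inn = a$ and $\out = b$, and its \emph{class} is $(\ell,a,b)$. It will have successors only along $R_\ell$ and only at the levels $\ell \pm 1$, so (T1) will hold. A vertex $x$ of level $\ell$ and a vertex $y$ of level $\ell+1$ are \emph{adjacent} if $\out(x)$ and $\inn(y)$ are orthogonal.

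A vertex of level $0$ gives multiplicity $1$ to every adjacent vertex. For each $a$ orthogonal to $\inn(y)$, a vertex $y$ of level $L$ distributes a total multiplicity of $2^{25n}$ over the $2^nK$ vertices of level $L-1$ with $\out = a$, giving each a positive share. Every balanced profile then occurs $2^{25n}$ times, so (T3) holds.

Let $y$ have level $0 < \ell < L$. A \emph{pair} of $y$ is a pair $(u,v)$ of vertices of levels $\ell-1$ and $\ell+1$ such that
\[
\out(u) \odot \inn(y) = \inn(v) \odot \out(y).
\]
It is \emph{ordinary} if this common profile is balanced. We will assign multiplicities with sum $M$ to the pairs of $y$, and each pair contributes its multiplicity to both of its members. Any such assignment satisfies (T2). The ordinary pairs of $y$ depend only on its class, and their members are exactly the vertices adjacent to $y$. Their number is
\[
D = \binom{n}{n/2}(2^nK)^2 \leq 2^{11n}.
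\]
For each class with $0 < \ell < L$ we run a separate game, in which the responder follows the strategy of Lemma~\ref{lem:game}. The $t$-th vertex of the class will receive the multiplicities $\lambda_t$ on its ordinary pairs. Its remaining unit goes to a \emph{spare pair}, which by default is a fixed ordinary pair.

\subsubsection*{The Random Path.}
Let $h_0 = \mathbf 1$. For $1 \leq i \leq 3s+2$, choose $h_i \in \{\pm1\}^n$ and $t_i \in \{1,\ldots,K\}$ uniformly and independently. For large $n$ we have $3s+2 < L$. Put
\[
z_0 = (0,h_0,h_0,1), \qquad z_i = (i,h_{i-1},h_i,t_i).
\]
For $1 \leq i \leq 3s+1$, the pair $\pi_i = (z_{i-1},z_{i+1})$ is a pair of $z_i$ with profile $\mathbf 1$. We give $z_0$ the additional successor $z_1$, so that $C_0$ holds at $z_0$.

\subsubsection*{Assigning Truth Values.}
At stage $j = 1,\ldots,s$ we assign a truth value of $Q_j$ to every vertex. The filler $C$ of $Q_j$ already has truth values. If $Q_j = \E U.C$, it is true everywhere if $C$ holds somewhere, and false everywhere otherwise. Let $Q_j$ be $\geq\! m\,R.C$ with $R \neq U$. At a level $\ell$ with $R_\ell \neq R$ it is false. At the levels $0$ and $L$ it is evaluated with the multiplicities fixed above. In each remaining class we play one round, with the number $m$ and the function
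\[
F(u,v) = [u \in C] + [v \in C]
\]
on the ordinary pairs, where brackets denote $0$ or $1$. Each vertex takes from its response the value for $e = F(\text{its spare pair})$. At stage $j$ the spare pair of $z_i$ is $\pi_i$ for $1 \leq i \leq 3j$, and all other vertices use the default.

For $3j < i \leq 3s+1$, call $(j,i)$ \emph{bad} if using $\pi_i$ as the spare pair of $z_i$ at stage $j$ would change the value of $Q_j$ at $z_i$.

\begin{lemma}\label{lem:bad}
For some choice of the path, no $(j,i)$ is bad.
\end{lemma}

\begin{proof}
Fix $(j,i)$. It can be bad only if $Q_j$ is a restriction on $R_i$. The stages before $j$ depend only on $z_0,\ldots,z_{3j-2}$. So do the truth values of the filler $C$, and all questions and responses at stage $j$. These are therefore independent of $h_{i-1}$, $h_i$ and $t_i$.

Suppose that $(j,i)$ is bad and $F$ is not constant on the ordinary pairs of $z_i$. Then the response for $t_i$ is not firm. Fixing all random choices except $t_i$, we see from (G2) that this case has probability at most $3s2^{-n}$.

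For the other case, fix all random choices except $h_{i-1}$ and $h_i$, and also fix $\xi = h_{i-1} \odot h_i$. The vector $h = h_{i-1}$ is still uniform. For $a \in \{\pm1\}^n$ define
\[
f(a) = [(i-1,\,h_{i-2},\,a,\,t_{i-1}) \in C] + [(i+1,\,a \odot \xi,\,h_{i+1},\,t_{i+1}) \in C].
\]
The function $f$ does not depend on $h$. The two vertices in this expression form a pair of $z_i$ with profile $a \odot h$. It is ordinary if $a$ is orthogonal to $h$, and it is $\pi_i$ if $a = h$.

If $(j,i)$ is bad and $F$ is constant on the ordinary pairs, then $f(a) \neq f(h)$ for every $a$ orthogonal to $h$. Among the vectors $h$ with this property and a given value of $f$, no two are orthogonal. Since $f$ has at most three values, this case has probability at most $3 \cdot 2^{-\delta n}$ by Proposition~\ref{prop:FR}.

There are at most $3s^2$ pairs $(j,i)$. So the probability that one is bad is at most $18s^3 2^{-\delta n}$, which is below $1$ for large $n$.
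\qed
\end{proof}

\subsubsection*{The Model.}
Fix such a path. Give each vertex of level $0 < \ell < L$ its multiplicities from (G1), and give the remaining unit to its spare pair of stage $s$. By induction on $j$, the actual truth values of $Q_j$ are the assigned ones. Indeed, the only vertices whose spare pairs changed after stage $j$ are the $z_i$ with $3j < i \leq 3s$, and for them $(j,i)$ is not bad.

We have seen that (T1)--(T3) hold and that $C_0$ holds at $z_0$. Consider an axiom $C \to \V R.\E R^-.C$ of $\mX$, a vertex $x \in C$, and an $R$-successor $y$ of $x$. By construction, $x$ is an $R^-$-successor of $y$ unless $x = z_{3s}$ and $y = z_{3s+1}$. In that remaining case let $Q_j = \E R^-.C$. Since $x \in C$, we have $F(\pi_{3s+1}) \geq 1$ at stage $j$. So $Q_j$ would be true at $y$ with the spare pair $\pi_{3s+1}$. As $(j,3s+1)$ is not bad, $Q_j$ is true at $y$.

Thus $\mX$ is valid in the model. Since $\mP_n$ is unsatisfiable, $\mX$ is not sufficient. This proves Theorem~\ref{thm:lower}.
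\qed

\subsubsection*{Proof of Theorem~\ref{thm:refutations}.}
We use $U$ to select among substitution instances, in the spirit of~\cite{Jerabek}. Consider a refutation of $\mP_n$ in $\mH^+$ of weight $w$, with pure lines $D_1, D_2, \ldots$\,. If $D_i$ is obtained by (SUB), write $D_i = \tau_i(D_{i'})$ with $i' < i$, where $\tau_i$ fixes the names that do not occur in $D_{i'}$. Let $\sigma_0$ be the identity substitution and let
\[
\sigma_{k+1}(A) = \bigsqcup_i \Big( \E U.\lnot\sigma_k(D_i) \ \sqcap\ \bigsqcap_{j<i} \lnot\E U.\lnot\sigma_k(D_j) \ \sqcap\ \sigma_k(\tau_i(A)) \Big),
\]
where $i$ ranges over the (SUB) steps. Let $\mX$ consist of the images under $\sigma_0,\ldots,\sigma_w$ of the converse axioms used in the refutation. Every restriction in $\mX$ is of the form $\sigma_k(Q)$ with $Q$ a restriction of the refutation, or of the form $\E U.\lnot\sigma_k(D_i)$. So there are at most $w(w+1)$ of them.

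Suppose that $w(w+1) \leq 2^{\varepsilon n}$. By Theorem~\ref{thm:lower}, $\mX$ and the TBox have a split model $\mJ$ in which $C_0$ is nonempty. Note that $\sigma_k(D)$ is valid in $\mJ$ iff $D$ is valid in the split interpretation that reads each name $A$ as $\sigma_k(A)^\mJ$.

Let $k \leq w$, and suppose that there is a least $i$ such that $\sigma_k(D_i)$ is not valid in $\mJ$. Then $D_i$ is not an axiom. It is not obtained by (PR), (K), (ILF) or (OR) either, since these rules preserve validity. So it is obtained by (SUB). In $\mJ$, each $\sigma_{k+1}(A)$ then has the same extension as $\sigma_k(\tau_i(A))$. Hence $\sigma_{k+1}(D_{i'})$ is not valid, and the least such index is smaller for $k+1$ than for $k$.

The index cannot decrease $w$ times, so there is none for $k = 0$. Thus all pure lines are valid in $\mJ$. So are the other lines, by induction. This includes $\lnot C_0$, a contradiction. Therefore $w(w+1) > 2^{\varepsilon n}$.
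\qed

\subsection{Unary Numbers and Polynomial Space}

We prove Theorem~\ref{thm:pspace}. Clearly 1 implies 2.

\subsubsection*{From Light Refutations to Polynomial Space.}
We show that 2 implies 3. Satisfiability of \ALC problems is \EXPTIME-hard~\cite{Schild}, so it suffices to decide it in polynomial space. Concept names outside $\mP$ can be replaced by $\bot$ in a refutation without increasing its weight. The difficulty is that the Boolean parts of a refutation may be too large to write down. We treat them as Skolem functions.

A \emph{pattern} is a list of nodes together with a list of steps. A node is a concept name of $\mP$, or $\top$, or a negation, conjunction or restriction applied to earlier nodes, or a \emph{hole}. The list contains the subconcepts of $\mT$ and $C_0$, without holes. A step is an instance of (AX), (K) or (ILF) made of nodes. For (ILF) only the role $R$ and the premises are recorded. Its conclusion is taken to be the statement that the equations have a solution that agrees with the truth values of all restriction nodes on $R$.

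To a pattern we assign a quantified Boolean statement. Going through the nodes in order, quantify the truth value of each name or restriction universally, and that of each hole existentially. The values of the other nodes are computed. The matrix says that
\begin{itemize}
\item the premises of each step follow from $\mT$ and the conclusions of the earlier steps, and
\item $\lnot C_0$ follows from $\mT$ and all conclusions,
\end{itemize}
where ``follows'' means material implication under the chosen values. Integer feasibility is in NP, so this statement can be evaluated in space polynomial in the size of the pattern.

Suppose that the statement is true. Its Skolem functions turn every hole into a Boolean combination of earlier atoms, so all nodes become concepts. By induction on the steps and soundness of the rules, all conclusions and $\lnot C_0$ are valid in every model of $\mR$ and $\mT$. Thus $\mP$ is unsatisfiable.

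Conversely, take a refutation of weight $w$. List the subconcepts of $\mP$, all restrictions of the refutation with their fillers, the concepts that instantiate the letters of the rules (AX), (K) and (ILF), and the concepts built from those in the rule schemes, except for the conclusions $\Phi$. Avoid repetitions and put subconcepts first. A listed Boolean compound becomes a hole if one of its immediate subconcepts is not listed. This gives a pattern of size polynomial in $\Size + w$. Each hole is a Boolean combination of earlier atoms, which provides a Skolem function for it. Each recorded conclusion of (ILF) implies the original one. So the statement of this pattern is true.

Under assumption 2, we can therefore decide satisfiability by trying all patterns of polynomial size. This proves 3.

\subsubsection*{Rigid Concepts.}
For the converse direction we need two lemmas. The \emph{cost} of a part of a derivation is the weight that it adds. Replacing a filler by a propositionally equivalent one has constant cost, by (K). The rules for $U$ are those of the modal logic S5, so every instance of a fixed theorem of S5 has constant cost.

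Call a concept $G$ \emph{rigid} once $\E U.G \to G$ and $\E U.\lnot G \to \lnot G$ have been derived. At constant cost, $\top$ and all concepts $\E U.C$ are rigid, and so are negations and conjunctions of rigid concepts. For rigid $G$ and any role $R$, the rule (K) and the axiom $\E R.C \to \E U.C$ give at constant cost
\begin{equation}\label{eq:rigid}
\E R.(D \sqcap G) \leftrightarrow G \sqcap \E R.D .
\end{equation}
For a Boolean function $f$ and a tuple $\bar G$ of concepts, $f(\bar G)$ denotes a Boolean combination of $\bar G$ with the truth table of $f$. Expressions such as $\bar G = \bar Q$ and $\bar G \leq \bar Q$ are meant in this sense, with tuples read as binary numbers, most significant bit first.

\begin{lemma}\label{lem:qbf}
Let $f$ be defined by a prenex quantified Boolean circuit of size $q$. If the concepts $\bar G$ are rigid, then $f(\bar G)$ can be made rigid at cost $O(q)$.
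\end{lemma}

\begin{proof}
Let $f_i$ be the function obtained by removing the first $i$ of the $d$ quantifiers. Write $\Var(X)$ for $\E U.X \sqcap \E U.\lnot X$. Let $X_0 = f(\bar G)$ and, for $1 \leq i \leq d$, define
\begin{align*}
Y_i &= f_i(\bar G,H_1,\ldots,H_{i-1},\top), & H_i &= \Var(Y_i),\\
Y_i' &= f_i(\bar G,H_1,\ldots,H_{i-1},\bot), & X_i &= f_i(\bar G,H_1,\ldots,H_i).
\end{align*}
Propositionally, $X_{i-1}$ is equivalent to $Y_i \sqcap Y_i'$ or to $Y_i \sqcup Y_i'$, and $X_i$ is equivalent to $(H_i \sqcap Y_i) \sqcup (\lnot H_i \sqcap Y_i')$. If a conjunction or disjunction varies over the domain, then so does one of its arguments. Hence $\Var(X_{i-1}) \to \Var(X_i)$ is, up to these equivalences, an instance of one of two fixed theorems of S5.

Each $H_i$ is rigid. So $X_d$ can be made rigid gate by gate, which gives $\lnot\Var(X_d)$ and therefore $\lnot\Var(X_0)$. Together with the axiom $C \to \E U.C$, this makes $X_0$ rigid.
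\qed
\end{proof}

\begin{lemma}\label{lem:choice}
Let $\Diamond X$ stand for $\E U.X$, or for $\E U.(S \sqcap \E R.X)$ with a fixed concept $S$ and role $R$. For all concepts $D$ and $\bar Q = Q_1,\ldots,Q_k$ there are rigid concepts $\bar G$ such that $\Diamond D \to \Diamond(D \sqcap \bar Q = \bar G)$ is derivable at cost $O(k)$. In the first case, so is $D \to \bar G \leq \bar Q$.
\end{lemma}

\begin{proof}
The operator $\Diamond$ obeys (K) and~\eqref{eq:rigid} at constant cost. Put
\[
D_0 = D, \qquad G_i = \lnot\Diamond(D_{i-1} \sqcap \lnot Q_i), \qquad D_i = D_{i-1} \sqcap (Q_i \leftrightarrow G_i).
\]
Then $G_i$ is rigid. From $\lnot G_i$ we get $\Diamond(D_{i-1} \sqcap \lnot Q_i \sqcap \lnot G_i)$. From $G_i$ and $\Diamond D_{i-1}$ we get $\Diamond(D_{i-1} \sqcap Q_i \sqcap G_i)$. So $\Diamond D_{i-1} \to \Diamond D_i$ has constant cost. In the first case we also have $D_{i-1} \sqcap \lnot Q_i \to \lnot G_i$ for each $i$, and these lines propositionally imply $D \to \bar G \leq \bar Q$.
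\qed
\end{proof}

\subsubsection*{From Polynomial Space to Light Refutations.}
Assume 3, and let $\mP$ be flat and unsatisfiable, with numbers in unary. Let $\mT' = \mT \cup \mX$, where $\mX$ is given by Theorem~\ref{thm:upper}. We begin the derivation with the lines of $\mT'$. Let $\bar Q = Q_1,\ldots,Q_k$ be the atoms occurring in $\mT'$ and $C_0$ at any depth. A \emph{valuation} is a vector $t \in \{0,1\}^k$. It gives each subconcept $C$ of $\mT'$ and $C_0$ a truth value $C(t)$.

We use type elimination~\cite{Pratt}. A finite multiset of valuations \emph{supports} $t$ along $R$ if, for each restriction $\geq\! m\,R.C$ in $\bar Q$, the restriction is true in $t$ iff at least $m$ members of the multiset satisfy $C$. Let $W_0$ be the set of valuations that satisfy $\mT'$. Let $W_{i+1}$ consist of those $t \in W_i$ that are supported along every role by a multiset of members of $W_i$.

The set $W_{2^k}$ is a fixed point. Each of its members is realized at the root of a tree-shaped split model of $\mT'$, built from supporting multisets. As $\mX$ is sufficient, no member satisfies $C_0$. Let $\rank(t)$ be the number of $i \in \{0,\ldots,2^k\}$ with $t \in W_i$. By definition:
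\begin{quote}
$(**)$ If $t \in W_0$ is supported along every role by valuations of rank at least $\rank(t)$, then $\rank(t) = 2^k+1$.
\end{quote}
Supporting multisets of size at most $k\Bnd$ are enough, so ranks are computable in exponential time. By assumption 3, the relation $p \leq \rank(t)$ is decidable in polynomial space from $\mP$, $p$ and $t$. For fixed $\mP$, it is therefore defined by a quantified Boolean formula of polynomial size in the bits of $p$ and $t$~\cite{SM}.

\emph{Step 1: selecting the least rank.} Apply Lemma~\ref{lem:choice} to $\top$ and the bits of $\rank(\bar Q)$. We obtain rigid concepts $\bar P$ and the lines $\bar P \leq \rank(\bar Q)$ and $\E U.S$, where $S$ is $\rank(\bar Q) = \bar P$.

\emph{Step 2: naming successors.} For each role $R$ we define pairwise disjoint concepts $Z_1, Z_2, \ldots$ as follows. For each filler $C$ of a restriction on $R$ in $\bar Q$, we perform $\Bnd$ rounds. In a round, let $Z_1,\ldots,Z_{j-1}$ be the concepts defined so far for $R$, and let
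\[
D_j = C \sqcap \lnot Z_1 \sqcap \ldots \sqcap \lnot Z_{j-1}.
\]
Apply Lemma~\ref{lem:choice} to $D_j$ and $\bar Q$, with $\Diamond X = \E U.(S \sqcap \E R.X)$. This gives rigid $\bar G_j$ and the line $\Diamond D_j \to \Diamond Z_j$, where $Z_j = D_j \sqcap (\bar Q = \bar G_j)$. Let $S' = S \sqcap (\E R.D_j \to \E R.Z_j)$. By (K) we have $\E U.S \to \E U.S' \sqcup \Diamond D_j$ and $\Diamond Z_j \to \E U.S'$. So we derive $\E U.S'$ and continue with $S'$ in place of $S$.

\emph{Step 3: counting.} Fix $R$, with its concepts $Z_1,\ldots,Z_q$. For each filler $C$ as above, let $C^* = C \sqcap \lnot Z_1 \sqcap \ldots \sqcap \lnot Z_q$. By Lemma~\ref{lem:qbf} and~\eqref{eq:rigid} we derive
\begin{equation}\label{eq:export}
\begin{gathered}
\E R.(C \sqcap Z_j) \to C(\bar G_j), \qquad \E R.(\lnot C \sqcap Z_j) \to \lnot C(\bar G_j),\\
\E R.Z_j \to \bar P \leq \rank(\bar G_j).
\end{gathered}
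\end{equation}
We then apply (ILF) to polynomially many tautologies whose equations imply
\[
x_C = x_{C^*} + \sum_j x_{C \sqcap Z_j}, \qquad x_{Z_j} = x_{C \sqcap Z_j} + x_{\lnot C \sqcap Z_j}.
\]
Its conclusion says that some solution agrees with the truth values of the restrictions on $R$ in $\bar Q$, those on the left-hand sides of~\eqref{eq:export}, and the restrictions $\E R.C^*$. Finally, for each round $j$ performed for $C$, rule (K) gives
\begin{equation}\label{eq:rounds}
\E R.C^* \to \E R.D_j, \qquad \E R.Z_j \to \E R.(C \sqcap Z_j).
\end{equation}

\emph{Step 4: the conclusion.} We claim that $S \to \bar P = 2^k+1$ now follows by (PR). Take a truth assignment that satisfies $S$ and all lines. Let $t$, $t_j$ and $p$ be its values on $\bar Q$, $\bar G_j$ and $\bar P$. Then $t \in W_0$ and $\rank(t) = p$.

For a role $R$, take a solution as in Step~3 and form the multiset with $x_{Z_j}$ copies of $t_j$ for each $j$. By~\eqref{eq:export}, its members have rank at least $p$, and the number of members that satisfy $C$ is $\sum_j x_{C \sqcap Z_j}$. If $x_{C^*} = 0$, this number is $x_C$. Otherwise~\eqref{eq:rounds} and $S$ give $x_{C \sqcap Z_j} \geq 1$ for the $\Bnd$ rounds performed for $C$, so both this number and $x_C$ are at least $\Bnd$. In either case the multiset supports $t$ along $R$. The claim follows from $(**)$.

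The concept $\bar P = 2^k+1$ can be made rigid, and $\E U.S$ has been derived. So we derive $\bar P = 2^k+1$. With $\bar P \leq \rank(\bar Q)$, this says that the value of $\bar Q$ lies in $W_{2^k}$, and (PR) gives $\lnot C_0$. There are polynomially many steps, each of polynomial cost. This proves 1.

Unary coding and assumption 3 were used only to bound the cost. Defining the rank relation by its truth table, we obtain a refutation of every unsatisfiable flat problem. The proof of Theorem~\ref{thm:pspace} is complete.
\qed

\section{Concluding Remarks}
\label{sec:conc}

For flat problems with unary numbers, inverse roles can be removed by adding polynomially many valid axioms, after which any reasoner for $\mathcal{ALCQ}$ applies. With binary numbers no such preprocessing has polynomial size. The obstacle is not the arithmetic, since it remains when all inverse-free reasoning is free. To work with polynomially many formulas, a calculus must then use the inverse of a role in some way that goes beyond converse axioms. The residual restrictions of~\cite{Nguyen} are one such way.

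We note the limits of these results and some open questions.
\begin{itemize}
\item The lower bounds do not apply to the calculus of~\cite{Nguyen} itself, or to reductions that change the roles of the input. They do not give a lower bound for substitution Frege systems for the modal logic K.
\item Theorem~\ref{thm:pspace} concerns weight. The Boolean parts of the refutations that it constructs may have exponential size.
\item By Example~\ref{ex:flat}, arbitrary role hierarchies need further axioms. We have not studied their cost, nor that of general ABoxes.
\item Lemma~\ref{lem:game} concerns comparisons of counts with constants. It would be interesting to know what happens when cut concepts may compare linear combinations of counts, and whether the exponent $1/3$ can be raised to $1$.
\end{itemize}

\end{document}
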